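\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pn}{\mathbb{P}_n}
\allowdisplaybreaks
\numberwithin{equation}{section}
\title{An Elementary Proof of Size Control in Locally Misspecified Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the bias-aware confidence interval of Candelaria and Zhang (2024) has correct asymptotic coverage in sparse, locally misspecified bipartite networks. The original proof couples a score vector of growing dimension with a Gaussian vector and uses maximal inequalities for empirical processes. We replace these tools with one variance bound, obtained by counting, and a scalar central limit theorem. The argument allows a larger sieve: with bounded basis functions, the dimension may be $o(n^{1/3})$ instead of $o(n^{1/5})$. One smoothness condition in the original statement needs a correction, and we show by example that coverage can fail without it. We also give a short proof of the accompanying optimality theorem.
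\end{abstract}

\section{Introduction}
Data on firms and their lenders, or on authors and their papers, form bipartite networks in which most potential links are absent. For such data, \citet{CZ24}, henceforth CZ, consider a logistic model whose index is wrong by a term of order $n^{-1/2}$. They combine $k_n$ sieve moments into a one-step estimator and widen the usual confidence interval to allow for its worst-case bias. Their main result, Theorem 1, is that this interval has correct asymptotic coverage even when $k_n$ diverges.

In this paper, we give a simpler proof of that theorem. The proof in CZ, which is the only one we know of, applies Yurinskii's coupling to three components of the score. It also uses the maximal inequalities of \citet{CCK14} and \citet{CKS23}, and it treats the covariance estimator term by term through Hoeffding decompositions. Three observations make all of this unnecessary.

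First, the estimator involves only one linear combination of the moments. Once the estimated weights are replaced by deterministic ones, its leading term is a scalar martingale with uniformly small increments. Second, each estimated matrix is built from averages over single dyads or over pairs of dyads with a common node. If two such patterns meet, they share more nodes than dyads. Every shared dyad multiplies the bound on their covariance by $n$, and every shared node divides the number of such pairs by $n$. A single variance bound therefore covers all the matrices. Third, the estimated worst-case bias need not be consistent. It only has to dominate the actual bias, and this follows from the Cauchy--Schwarz inequality in the sample.

The proof uses no lemma of CZ. It does not need their condition $k_n=o(n^{1/5})$, which comes from the coupling, or the logarithm in their second rate condition. It does not deliver their Gaussian approximation of the whole score vector, which is not part of the theorem. We amend one of their hypotheses, because the theorem is false with that hypothesis as printed (Example \ref{ex:counter}).

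Our argument draws on the literature on local misspecification, on series estimation, and on sparse networks. Bias-aware intervals and one-step robust estimators come from \citet{D94}, \citet{AK21}, and \citet{BW22}. Treating a scalar functional of a sieve estimator by a scalar limit theorem is standard \citep{N97}. The closest work besides CZ is \citet{G20}, whose decomposition of the score and martingale argument we use in Lemma \ref{lem:clt}. The variance bound adapts the familiar overlap count behind the $\sqrt n$-consistency of acyclic subgraph frequencies at bounded average degree \citep{BCL11}. Our contribution is to show that these simple devices suffice for a growing sieve.

Section \ref{sec:model} recalls the model and the interval. Section \ref{sec:size} states the coverage theorem and compares its hypotheses with those of CZ. Section \ref{sec:opt} states the optimality theorem, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

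\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For an array $f=(f_{ij})$, let $\Pn f=(NM)^{-1}\sum_{i=1}^N\sum_{j=1}^M f_{ij}$ and $\E f=\E f_{ij}$. The positive constants $c$ and $C$ do not depend on $n$ and may change between lines.

\section{Model}\label{sec:model}
There are $N$ row nodes with attributes $(X_i,A_i)$ and $M$ column nodes with attributes $(W_j,B_j)$. Let $n=N+M$ and $\phi_n=M/n$, and let $\F$ be the $\sigma$-field generated by all attributes. We observe $D_{ij}=(X_i,W_j)$ and links $Y_{ij}\in\{0,1\}$. Put $p_{ij}=\E(Y_{ij}\mid X_i,A_i,W_j,B_j)$ and $q_{ij}=\E(Y_{ij}\mid D_{ij})$. The model is
\begin{equation}\label{eq:model}
q_{ij}=\int\Lambda(R_{ij}^\top\theta_{0,n}+n^{-1/2}v)\,\pi_{ij}(v)\,dv .
\end{equation}
Here $\Lambda(u)=e^u/(1+e^u)$, $R_{ij}=(1,Z_{ij}^\top)^\top$ is a function of $D_{ij}$, and $\theta_{0,n}=(\log(\alpha_0/n),\beta_0^\top)^\top$ with $\alpha_0>0$. The density $\pi_{ij}$ depends on $D_{ij}$ and has mean $\eta_{ij}$. For a known function $\gamma_n$, the target is
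\[
\Psi_{0,n}=\E\int\gamma_n(D_{ij},n^{-1/2}v,\theta_{0,n})\,\pi_{ij}(v)\,dv .
\]
As in the notation of CZ, $(\alpha_0,\beta_0)$ and the law of $(D_{ij},Z_{ij},\pi_{ij})$ do not vary with $n$. Remark \ref{rem:array} relaxes this.

\subsection{Minimum-MSE Estimator}
Let $H_{ij}\in\mathbb R^{k_n}$ be a vector of functions of $D_{ij}$, let $\hat\theta$ be an initial estimator, and put $\hat t=\hat\theta-\theta_{0,n}$. Define
\begin{align*}
\mu_{ij}&=n\exp(R_{ij}^\top\theta_{0,n})=\alpha_0\exp(Z_{ij}^\top\beta_0),&
\hat\mu_{ij}&=n\exp(R_{ij}^\top\hat\theta),\\
\gamma_{ij}(t)&=\gamma_n(D_{ij},0,\theta_{0,n}+t),&
\Delta_{ij}(t)&=\partial_v\gamma_n(D_{ij},0,\theta_{0,n}+t).
\end{align*}
We write $\gamma_{ij},\Delta_{ij}$ for the values at $t=0$ and $\hat\gamma_{ij},\hat\Delta_{ij}$ for the values at $t=\hat t$. Let $\dot\gamma_{ij}=\partial_t\gamma_{ij}(0)$, $\Gamma_n=\E\dot\gamma$, and $\Gamma=\lim_n\Gamma_n$. The one-step estimator with sensitivity $\kappa$ is
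\[
\hat\Psi(\kappa)=\Pn\hat\gamma+\kappa^\top\Pn\big[n\{Y-\Lambda(R^\top\hat\theta)\}H\big].
\]
In terms of the matrices defined in Section \ref{sec:components}, its variance and squared worst-case bias are
\[
V(\kappa)=\Sigma_\gamma+2\Sigma_{H,\gamma}^\top\kappa+\kappa^\top\Sigma_H\kappa,\qquad
\mathcal B(\kappa)^2=\bar\sigma^2\big(\kappa^\top B_H\kappa-2B_{H,\gamma}^\top\kappa+B_\gamma\big),
\]
where $\bar\sigma^2$ is a known bound on $\E\eta^2$. Set $\Phi_1=\Sigma_H+\bar\sigma^2B_H$ and $\Phi_2=\Sigma_{H,\gamma}-\bar\sigma^2B_{H,\gamma}$. The minimizer of $MSE_H=\mathcal B^2+V$ subject to $G_0^\top\kappa=\Gamma$ is $\kappa^*=\mathcal K(\Phi_1,\Phi_2,G_0,\Gamma)$, where
\begin{equation}\label{eq:K}
\mathcal K(\Phi_1,\Phi_2,G,\Gamma)=-\Phi_1^{-1}\Big\{\Phi_2-G\big(G^\top\Phi_1^{-1}G\big)^{-1}\big(G^\top\Phi_1^{-1}\Phi_2+\Gamma\big)\Big\}.
\end{equation}
Substituting the estimators of Section \ref{sec:components} defines $\hat\kappa^*$, $\hat V(\cdot)$, and $\hat{\mathcal B}(\cdot)$.

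\subsection{Robust Confidence Interval}
Write $\hat V=\hat V(\hat\kappa^*)$ and $\hat{\mathcal B}=\hat{\mathcal B}(\hat\kappa^*)$, and let $CV_\alpha(x)$ be the $1-\alpha$ quantile of $|\N(x,1)|$. The interval is
\[
\widehat{CI}_{1-\alpha}=\hat\Psi(\hat\kappa^*)\pm CV_\alpha\big(\hat{\mathcal B}/\hat V^{1/2}\big)\,(\hat V/n)^{1/2}.
\]
The proof shows that it is well defined with probability tending to one.

\subsection{Variance and Bias Components}\label{sec:components}
Let
\[
G_0=\E\mu HR^\top,\qquad B_H=\E\mu^2HH^\top,\qquad B_{H,\gamma}=\E\mu H\Delta,\qquad B_\gamma=\E\Delta^2 .
\]
The estimators $\hat G,\hat B_H,\hat B_{H,\gamma},\hat B_\gamma$ replace $(\E,\mu,\Delta)$ by $(\Pn,\hat\mu,\hat\Delta)$, and $\hat\Gamma=\Pn\partial_t\gamma(\hat t)$. The score and its estimate are
\[
s_{ij}=\begin{pmatrix}s_{Y,ij}H_{ij}\\ s_{\gamma,ij}\end{pmatrix}
=\begin{pmatrix}n(Y_{ij}-q_{ij})H_{ij}\\ \gamma_{ij}-\E\gamma\end{pmatrix},\qquad
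\hat s_{ij}=\begin{pmatrix}(nY_{ij}-\hat\mu_{ij})H_{ij}\\ \hat\gamma_{ij}-\Pn\hat\gamma\end{pmatrix}.
\]
Note that $\E s=0$. Let $\Sigma^a$ and $\Sigma^p$ be the covariance matrices of $\E(s_{ij}\mid X_i,A_i)$ and $\E(s_{ij}\mid W_j,B_j)$. Let $\Sigma_2$ have upper-left block $\E\, np(1-p)HH^\top$ and zeros elsewhere. Then
\begin{equation}\label{eq:Sigma}
\Sigma_n=\begin{pmatrix}\Sigma_H&\Sigma_{H,\gamma}\\ \Sigma_{H,\gamma}^\top&\Sigma_\gamma\end{pmatrix}
=\frac{\Sigma^a}{1-\phi}+\frac{\Sigma^p}{\phi}+\frac{\Sigma_2}{\phi(1-\phi)},\qquad \phi=\lim_n\phi_n .
\end{equation}
For arrays $f$ and $g$ of vectors, put
\[
Q(f,g)=\frac{2}{NM(M-1)}\sum_{i=1}^N\sum_{j<l}f_{ij}g_{il}^\top .
\]
Let $\hat\Sigma^a=Q(\hat s,\hat s)$, and define $\hat\Sigma^p$ by exchanging rows and columns. Denote their upper-left $k_n\times k_n$ blocks by $\hat\Sigma^a_{YY}$ and $\hat\Sigma^p_{YY}$. Let $\hat\Sigma_2$ have upper-left block
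\[
n^{-1}\big\{\Pn(nY-\hat\mu)^2HH^\top-\hat\Sigma^a_{YY}-\hat\Sigma^p_{YY}\big\}
\]
and zeros elsewhere. Finally, $\hat\Sigma_n$ is \eqref{eq:Sigma} with these three estimators and with $\phi_n$ in place of $\phi$. Its upper-left, upper-right, and lower-right blocks are $\hat\Sigma_H$, $\hat\Sigma_{H,\gamma}$, and $\hat\Sigma_\gamma$.

\begin{remark}[Misprints]
These are the definitions of CZ with three evident misprints corrected. They omit the absolute value in the definition of $CV_\alpha$ (cf.\ \citealt{AK21}), print $\hat\mu^2$ for $\hat\mu$ in $\hat B_{H,\gamma}$, and do not exchange the subscripts in $\hat\Sigma^p$.
\end{remark}

\section{Asymptotic Size Control}\label{sec:size}
We number the assumptions as in CZ and omit the parts that we do not use.

\begin{assumption}\label{as:1}
(i) The attributes $\{(X_i,A_i)\}$ and $\{(W_j,B_j)\}$ are two independent i.i.d.\ sequences. Given $\F$, the $Y_{ij}$ are independent with means $p_{ij}$. Also, $\phi_n\to\phi\in(0,1)$.
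(ii) Equation \eqref{eq:model} holds, $\E\eta^2\le\bar\sigma^2$, and $\int|v|e^v\pi_{ij}(v)\,dv\le C$.
(iii) $Z_{ij}$ is bounded.
\end{assumption}
The conditional independence in (i) is all that we need from the graphon representation in CZ.

\begin{assumption}\label{as:2}
On a fixed ball $\mathcal U$ around zero, $\gamma_{ij}(\cdot)$ is twice differentiable and $\Delta_{ij}(\cdot)$ is differentiable. Moreover:
\begin{enumerate}
\item[(i)] $\E\|\dot\gamma\|^2\le C$, $\Gamma_n\to\Gamma$, and $\sup_{t\in\mathcal U}\|\Pn\partial_t^2\gamma(t)\|=O_P(1)$.
\item[(ii)] $\sqrt n(\Psi_{0,n}-\E\gamma)=\E\eta\Delta+o(1)$, $\E\Delta^2\le C$, and $\sup_{t\in\mathcal U}\Pn\|\partial_t\Delta(t)\|=O_P(1)$.
\end{enumerate}
\end{assumption}
CZ introduce $\Gamma$ as the limit of $\partial_t\E\gamma(t)$ at zero and use it in their proof as the limit of $\E\dot\gamma$. We identify the two in the same way. Our one amendment is in the last bound of (ii), where CZ place the norm outside the average. Example \ref{ex:counter} shows that their version is not sufficient. The coefficients, average degrees, and average effects that they study have uniformly bounded derivatives, so they satisfy both versions.

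\begin{assumption}\label{as:3}
(i) $np_{ij}\le C$ and $|\gamma_{ij}|\le C$.
(ii) The norms of $B_H$, $B_{H,\gamma}$, and $\Sigma_{H,\gamma}$ are bounded. For constants $0<\lambda_1\le\lambda_2$, the eigenvalues of $\Sigma_H$ and $G_0^\top G_0$ lie in $[\lambda_1,\lambda_2]$, and $V(\kappa^*)\ge\lambda_1$.
\end{assumption}

\begin{assumption}\label{as:4}
$\|H_{ij}\|\le\xi_n$ for constants $\xi_n$ with $k_n\xi_n=o(\sqrt n)$.
\end{assumption}
CZ assume $\|H_{ij}\|_\infty\le\zeta_n$, $k_n=o(n^{1/5})$, and $k_n^3\zeta_n^2\log^2n=o(n)$. With $\xi_n=\sqrt{k_n}\,\zeta_n$, Assumption \ref{as:4} asks only that $k_n^3\zeta_n^2=o(n)$.

\begin{assumption}\label{as:5}
$\hat\theta-\theta_{0,n}=O_P(n^{-1/2})$.
\end{assumption}

\begin{theorem}\label{thm:size}
Under Assumptions \ref{as:1}--\ref{as:5}, for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\mathbb P\big(\Psi_{0,n}\in\widehat{CI}_{1-\alpha}\big)\ge1-\alpha .
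\]
\end{theorem}

\begin{example}[The norm cannot be outside the average]\label{ex:counter}
Let $Z_{ij}=X_i$ be uniform on $\{-1,1\}$, with no other attributes. Take $H_{ij}=R_{ij}$, $\alpha_0=\bar\sigma=1$, and $\beta_0=0$, and let $\pi_{ij}$ be the $\N(X_i,1)$ density. Choose a smooth $\psi$ that vanishes outside $[-\epsilon,\epsilon]$ and has $\psi(0)=1$. With $\beta$ the slope component of $\theta$, set
\[
\gamma_n(D_{ij},v,\theta)=\beta+KvX_i\psi(\sqrt n\beta),\qquad\text{so that}\qquad\Psi_{0,n}=K/\sqrt n .
\]
Then $\sup_t\|\Pn\partial_t\Delta(t)\|\le K\|\psi'\|_\infty\sqrt n\,|\Pn X|=O_P(1)$. Moreover, $G_0=B_H=I_2$, $\Sigma_H\to I_2/\{\phi(1-\phi)\}$, and $\kappa^*=(0,1)^\top$. With $\hat\theta$ the logistic maximum likelihood estimator, all assumptions printed in CZ hold.

The slope $\hat\beta$ is half the difference of two empirical log odds. Hence $\sqrt n\hat\beta$ has a nondegenerate normal limit, which depends on neither $K$ nor $\epsilon$. When $|\sqrt n\hat\beta|>\epsilon$, every $\hat\Delta_{ij}$ is zero. The interval is then the one computed with $K=0$, whose endpoints are $O_P(n^{-1/2})$. Taking $\epsilon$ small and then $K$ large makes the limiting coverage arbitrarily small.
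\end{example}

\section{Asymptotic Optimality}\label{sec:opt}
CZ compare their estimator with regular plug-in estimators based on a fixed vector $F_{ij}$ of functions of $D_{ij}$. Such an estimator has sensitivity $\kappa_F=\kappa_\theta\Gamma$ for a fixed matrix $\kappa_\theta$. Define $G_F$ and $MSE_F$ by putting $F$ in place of $H$ in $G_0$ and $MSE_H$.

\begin{assumption}\label{as:6}
$G_F^\top\kappa_\theta$ is the identity matrix.
\end{assumption}

\begin{assumption}\label{as:7}
There are matrices $\Pi_F$ with $\|\Pi_F\|\le C$ and $\E\|F-\Pi_FH\|^2\to0$.
\end{assumption}

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{as:1}--\ref{as:7}, $MSE_H(\kappa^*)\le MSE_F(\kappa_F)+o(1)$.
\end{theorem}
As in CZ, the proof constructs a feasible sieve sensitivity that mimics $\kappa_F$. Viewing the root mean squared error as a norm removes their block-by-block comparison.

\section{Conclusion}\label{sec:concl}
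Coverage of the bias-aware interval depends on the sieve through two quantities. The estimated sensitivity has error of order $\xi_n\sqrt{k_n/n}$, and it multiplies a vector of length of order $\sqrt{k_n}$. Both orders follow from second moments. When their product vanishes, the rest of the problem is one-dimensional.

\appendix
\section*{Mathematical Appendix}

\section{Proof of Theorem \ref{thm:size}}
Write $k=k_n$, $h_{ij}=1+\|H_{ij}\|$, and $w_{ij}=1+nY_{ij}$. Since $c\le\mu_{ij}\le C$ and $\|B_H\|\le C$,
\begin{equation}\label{eq:H}
\|\E HH^\top\|\le C,\qquad \E h^2\le Ck .
\end{equation}
Assumption \ref{as:3}(i) gives $nq_{ij}\le C$ and
\begin{equation}\label{eq:w}
\E(w_{ij}\mid\F)\le C,\quad \E(w_{ij}^2\mid\F)\le Cn,\quad |\E(s_{Y,ij}\mid\F)|\le C,\quad \|s_{ij}\|\le Ch_{ij}w_{ij}.
\end{equation}
Thus $\lambda_1k\le\operatorname{tr}\Sigma_H\le C\xi_n^2$, so $k=o(n^{1/3})$. We may therefore add $\log^2n$ to $\xi_n$ without violating Assumption \ref{as:4}. From now on, $\xi_n\ge h_{ij}$ and $\xi_n\ge\log^2n$. Put
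\[
r_n=\xi_n\sqrt{k/n},\qquad \delta_n=\sqrt k\,r_n\to0 .
\]
Assumptions \ref{as:2} and \ref{as:5}, the mean value inequality, and Taylor's formula give
\begin{gather}
\max_{i,j}|\hat\mu_{ij}-\mu_{ij}|+\Pn|\hat\Delta-\Delta|+\|\hat\Gamma-\Pn\dot\gamma\|=O_P(n^{-1/2}),\label{eq:plug}\\
\Pn\hat\gamma=\Pn\gamma+\hat\Gamma^\top\hat t+O_P(n^{-1}).\label{eq:taylor}
\end{gather}
No rate is assumed for $\phi_n\to\phi$ or $\Gamma_n\to\Gamma$, so we center the estimators at $\phi_n$ and $\Gamma_n$. Let $\tilde\Sigma_n$ be \eqref{eq:Sigma} with $\phi_n$ in place of $\phi$. The matrices $\Sigma^a,\Sigma^p,\Sigma_2$ are positive semidefinite and dominated by $\Sigma_n$, which is bounded by Assumption \ref{as:3}. Hence they are bounded, and $\|\tilde\Sigma_n-\Sigma_n\|\to0$.

A \emph{pattern} is a single dyad $\{ij\}$, a row pair $\{ij,il\}$ with $j<l$, or a column pair $\{ij,lj\}$ with $i<l$. We use four lemmas, which hold under Assumptions \ref{as:1}--\ref{as:5} and are proved in Appendix \ref{app:lemmas}.

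\begin{lemma}\label{lem:var}
Let $\mathcal T$ be the set of all patterns of one of the three types. For $T\in\mathcal T$, let the matrix $f_T$ be a function of the links in $T$ and the attributes of the nodes of $T$. Suppose that $\|f_T\|_F\le b_T\prod_{ij\in T}w_{ij}$, where $b_T$ is $\F$-measurable and $\E b_T^2\le\bar b^2$. Then
\[
\E\Big\|\frac1{|\mathcal T|}\sum_{T\in\mathcal T}(f_T-\E f_T)\Big\|_F^2\le\frac{C\bar b^2}{n}.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
The variable $d_{ij}=\sqrt n(nq_{ij}-\mu_{ij})$ satisfies $\E(d-\mu\eta)^2\to0$. In particular, $\E d^2=O(1)$.
\end{lemma}

\begin{lemma}\label{lem:est}
The norms of $\hat G-G_0$, $\hat\Gamma-\Gamma_n$, $\hat B_H-B_H$, $\hat B_{H,\gamma}-B_{H,\gamma}$, and $\hat\Sigma_n-\tilde\Sigma_n$ are $O_P(r_n)$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $a_n=(\kappa_n^\top,1)^\top$ be deterministic, with $\|a_n\|\le C$ and $V_n=a_n^\top\tilde\Sigma_na_n\ge c$. Then $S_n=\sqrt n\,a_n^\top\Pn s$ satisfies $S_n/V_n^{1/2}\to_d\N(0,1)$.
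\end{lemma}

\subsection{Step 1: A Deterministic Sensitivity}
At $(\Phi_1,\Phi_2,G_0,\Gamma)$, the four arguments of $\mathcal K$ are bounded. So are the two inverses in \eqref{eq:K}, because $\Phi_1\succeq\lambda_1I$ and $G_0^\top\Phi_1^{-1}G_0\succeq\lambda_1\|\Phi_1\|^{-1}I$. By the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, the map $\mathcal K$ is bounded and Lipschitz on an operator-norm ball around this point. The radius and the constants do not depend on $n$, and the first argument need not be symmetric.

Define $\kappa_n$ as $\kappa^*$ with $(\tilde\Sigma_n,\Gamma_n)$ in place of $(\Sigma_n,\Gamma)$, and let $a_n,V_n,S_n$ be as in Lemma \ref{lem:clt}. Then $\|\kappa_n\|\le C$ and $\|\kappa_n-\kappa^*\|\to0$. Hence $V_n=V(\kappa^*)+o(1)$ lies in $[c,C]$ for large $n$. By Lemma \ref{lem:est},
\begin{equation}\label{eq:kappa}
\|\hat\kappa^*-\kappa_n\|=O_P(r_n),\qquad \hat V=V_n+o_P(1).
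\end{equation}

\subsection{Step 2: Expansion of the Estimator}
Since $\mu=\hat\mu\exp(-R^\top\hat t)$ and $R$ is bounded, we have, uniformly over dyads,
\[
n\Lambda(R^\top\hat\theta)=\frac{\hat\mu}{1+\hat\mu/n}=\mu+\hat\mu R^\top\hat t+O_P(n^{-1}).
\]
Insert this and \eqref{eq:taylor} into $\hat\Psi(\hat\kappa^*)$. The terms linear in $\hat t$ cancel exactly, because \eqref{eq:K} implies $\hat G^\top\hat\kappa^*=\hat\Gamma$. What remains is
\[
\hat\Psi(\hat\kappa^*)=\Pn\gamma+\hat\kappa^{*\top}\Pn(nY-\mu)H+O_P(\xi_n/n).
\]
Since $nY-\mu=s_Y+d/\sqrt n$, Assumption \ref{as:2}(ii) gives
\[
\sqrt n\{\hat\Psi(\hat\kappa^*)-\Psi_{0,n}\}=(\hat\kappa^{*\top},1)\sqrt n\,\Pn s+\hat\kappa^{*\top}\Pn(dH)-\E\eta\Delta+o_P(1).
\]
Here $\|\sqrt n\,\Pn s\|=O_P(\sqrt k)$ by Lemma \ref{lem:var}, and $\|\Pn(dH)\|=O_P(\sqrt k)$ because $\E|d|h=O(\sqrt k)$. By \eqref{eq:kappa}, replacing $\hat\kappa^*$ with $\kappa_n$ costs $O_P(\delta_n)$. Lemmas \ref{lem:var} and \ref{lem:drift} and \eqref{eq:H} also give
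\[
\Pn(d\,\kappa_n^\top H)=\E(d\,\kappa_n^\top H)+O_P(\xi_n/\sqrt n)=\E(\mu\eta\,\kappa_n^\top H)+o_P(1).
\]
Put $g=\mu\kappa_n^\top H-\Delta$ and $m_n=\E\eta g$. Then $\E g^2\le C$, $|m_n|\le C$, and
\begin{equation}\label{eq:expansion}
\sqrt n\{\hat\Psi(\hat\kappa^*)-\Psi_{0,n}\}=S_n+m_n+o_P(1).
\end{equation}

\subsection{Step 3: The Estimated Bias Bound}
We claim that
\begin{equation}\label{eq:bias}
\hat{\mathcal B}\ge|m_n|-o_P(1).
\end{equation}
If $\bar\sigma=0$, then $m_n=0$, so suppose $\bar\sigma>0$. With $\hat g=\hat\mu\hat\kappa^{*\top}H-\hat\Delta$, we have $\hat{\mathcal B}^2=\bar\sigma^2\Pn\hat g^2$. By \eqref{eq:plug} and \eqref{eq:kappa},
\[
\Pn|\hat g-g|\le O_P(r_n)\Pn h+\Pn|\hat\Delta-\Delta|=O_P(\delta_n).
\]
Let $\tilde\eta=\eta\mathbf 1\{|\eta|\le\delta_n^{-1/2}\}$. Then $\Pn\tilde\eta(\hat g-g)=o_P(1)$ and $\E(\eta-\tilde\eta)^2\to0$. Apply Lemma \ref{lem:var} to $\tilde\eta g$ and to $\tilde\eta^2$, with $\bar b^2=C/\delta_n=o(n)$. This yields
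\[
\Pn\tilde\eta\hat g=m_n+o_P(1),\qquad \Pn\tilde\eta^2\le\bar\sigma^2+o_P(1).
\]
By the Cauchy--Schwarz inequality, $|\Pn\tilde\eta\hat g|\le\{1+o_P(1)\}\hat{\mathcal B}$. Since $m_n$ is bounded, \eqref{eq:bias} follows.

\subsection{Step 4: Coverage}
Take a subsequence along which the coverage probability tends to its lower limit and $m_n/V_n^{1/2}$ tends to some finite $x$. By \eqref{eq:kappa}, \eqref{eq:expansion}, and Lemma \ref{lem:clt},
\[
(n/\hat V)^{1/2}\{\hat\Psi(\hat\kappa^*)-\Psi_{0,n}\}\to_d\N(x,1).
\]
The function $CV_\alpha$ is continuous and nondecreasing on $[0,\infty)$. Hence \eqref{eq:bias} gives $CV_\alpha(\hat{\mathcal B}/\hat V^{1/2})\ge CV_\alpha(|x|)-o_P(1)$. The limiting coverage is therefore at least
\[
\mathbb P\{|\N(x,1)|\le CV_\alpha(|x|)\}=1-\alpha .
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:opt}}
For a square-integrable function $f$ of $D_{ij}$, define $J(f)\ge0$ by
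\begin{align*}
J(f)^2={}&\bar\sigma^2\E(\mu f-\Delta)^2+\frac{\E\,np(1-p)f^2}{\phi(1-\phi)}\\
&+\frac{\E\{\E(s_Yf+s_\gamma\mid X_i,A_i)^2\}}{1-\phi}+\frac{\E\{\E(s_Yf+s_\gamma\mid W_j,B_j)^2\}}{\phi}.
\end{align*}
Then $MSE_H(\kappa)=J(\kappa^\top H)^2$ and $MSE_F(\kappa_F)=J(\kappa_F^\top F)^2$. The functional $J$ is the Hilbert norm of an affine function of $f$. By \eqref{eq:w}, $J(0)\le C$ and $|J(f)-J(f')|\le C\|f-f'\|_{L^2}$.

Put $u=\Pi_F^\top\kappa_F$. By Assumption \ref{as:7}, $\|u\|\le C$ and $\|\kappa_F^\top F-u^\top H\|_{L^2}\to0$. By Assumption \ref{as:6},
\[
e=\Gamma-G_0^\top u=\E\,\mu R(\kappa_F^\top F-u^\top H)\to0 .
\]
The vector $\kappa=u+G_0(G_0^\top G_0)^{-1}e$ satisfies $G_0^\top\kappa=\Gamma$. By \eqref{eq:H}, $\|\kappa^\top H\|_{L^2}\le C$ and $\|\kappa^\top H-\kappa_F^\top F\|_{L^2}\to0$. Hence $MSE_H(\kappa^*)\le J(\kappa^\top H)^2=J(\kappa_F^\top F)^2+o(1)$.\qed

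\section{Proof of Lemmas \ref{lem:var}--\ref{lem:clt}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:var}}
Expand the square as an average of covariances over pairs $(T,T')$. If $T$ and $T'$ have no common node, then $f_T$ and $f_{T'}$ are independent. Otherwise, let $m\in\{0,1,2\}$ be their number of common dyads. They then have at least $m+1$ common nodes, so such pairs form a fraction $O(n^{-m-1})$ of all pairs. By conditional independence and \eqref{eq:w},
\[
\E\|f_T\|_F\|f_{T'}\|_F\le Cn^m\,\E b_Tb_{T'}\le Cn^m\bar b^2,\qquad \|\E f_T\|_F\le C\bar b .
\]
Each value of $m$ therefore contributes at most $C\bar b^2/n$.\qed

\subsection{Proof of Lemma \ref{lem:drift}}
Let $n\ge4$ and $x=v/\sqrt n$. Then
\[
|n\Lambda(R^\top\theta_{0,n}+x)-\mu e^x|\le\mu^2e^{2x}/n\le C(1+|v|e^v)/n .
\]
Also, $|\sqrt n(e^x-1)-v|$ is at most $ve^v/\sqrt n$ if $v\ge0$, and at most $\min(|v|,v^2/\sqrt n)$ if $v<0$. Integrating and using Assumption \ref{as:1}(ii), we obtain
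\begin{equation}\label{eq:drift}
|d_{ij}-\mu_{ij}\eta_{ij}|\le\frac{C}{\sqrt n}+C\int\min\Big(|v|,\frac{v^2}{\sqrt n}\Big)\pi_{ij}(v)\,dv .
\end{equation}
Now $\int|v|\pi_{ij}=2\int\max(v,0)\pi_{ij}-\eta_{ij}\le C+|\eta_{ij}|$, which is square integrable. By dominated convergence, the integral in \eqref{eq:drift} tends to zero almost surely, and then in $L^2$.\qed

\begin{remark}[Designs that vary with $n$]\label{rem:array}
The fixed law of $(D_{ij},Z_{ij},\pi_{ij})$ enters the proof of Theorem \ref{thm:size} only in the last sentence above and in the limit $\E(\eta-\tilde\eta)^2\to0$ of Step 3. By Jensen's inequality, both $L^2$ limits also hold for laws that vary with $n$, provided that $v^2$ is uniformly integrable under them.
\end{remark}

\subsection{Proof of Lemma \ref{lem:est}}
\textbf{Averages over dyads.} Since $h\le\xi_n$ and $\Pn h=O_P(\sqrt k)$, \eqref{eq:plug} shows that $\hat G,\hat\Gamma,\hat B_H,\hat B_{H,\gamma}$ are within $O_P(r_n)$ of the averages of
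\[
\mu HR^\top,\qquad\dot\gamma,\qquad\mu^2HH^\top,\qquad\mu H\Delta .
\]
Each of these arrays has mean squared Frobenius norm at most $Ck\xi_n^2$. Lemma \ref{lem:var} gives the first four claims.

\textbf{Averages over pairs.} For $j\ne l$, the scores $s_{ij}$ and $s_{il}$ are independent given $(X_i,A_i)$. Hence $\E Q(s,s)=\Sigma^a$. Lemma \ref{lem:var} with $b_T=C\xi_nh_{ij}$ gives $\|Q(s,s)-\Sigma^a\|=O_P(r_n)$.

To pass from $s$ to $\hat s$, use the norm defined by $\|f\|_*^2=N^{-1}\sum_i(M^{-1}\sum_j\|f_{ij}\|)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
\|Q(f,f')\|\le4\|f\|_*\|f'\|_*,\qquad\|f\|_*^2\le\Pn\|f\|^2 .
\end{equation}
Expanding the square and using \eqref{eq:H} and \eqref{eq:w} gives $\E\|s\|_*^2\le Ck(1+n/M)\le Ck$. Write $\hat s=s+e+(0^\top,\rho)^\top$, where
\[
e=\begin{pmatrix}(d/\sqrt n+\mu-\hat\mu)H\\ \dot\gamma^\top\hat t+\E\gamma-\Pn\hat\gamma\end{pmatrix},\qquad\rho=\hat\gamma-\gamma-\dot\gamma^\top\hat t .
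\]
By \eqref{eq:taylor} and Lemma \ref{lem:var}, $\Pn\hat\gamma-\E\gamma=O_P(n^{-1/2})$. With \eqref{eq:plug} and Lemma \ref{lem:drift}, this gives $\Pn\|e\|^2=O_P(\xi_n^2/n)$. By \eqref{eq:Q},
\[
\|Q(s+e,s+e)-Q(s,s)\|=O_P(r_n+\xi_n^2/n)=O_P(r_n).
\]
The Taylor remainder $\rho$ adds terms of the same order, by Lemma \ref{lem:rho} with $f=s+e$. Thus $\|\hat\Sigma^a-\Sigma^a\|=O_P(r_n)$. Exchanging rows and columns gives the same bound for $\hat\Sigma^p$.

\textbf{The matrix $\hat\Sigma_2$.} We now know that $\|\hat\Sigma^a_{YY}+\hat\Sigma^p_{YY}\|=O_P(1)$. Since $Y^2=Y$, we have $|(nY-\hat\mu)^2/n-nY|\le O_P(n^{-1})\,w$ uniformly over dyads. As $\E wh^2\le Ck$, the nonzero block of $\hat\Sigma_2$ is within $O_P(k/n)$ of $\Pn nYHH^\top$. By Lemma \ref{lem:var} with $b_T=\xi_nh_{ij}$, this average is within $O_P(r_n)$ of $\E\,npHH^\top$. By \eqref{eq:H}, the latter is within $C/n$ of the nonzero block of $\Sigma_2$. Since $k/n=O(r_n)$, the last claim follows.\qed

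\subsection{Proof of Lemma \ref{lem:clt}}
We use the following case of the martingale central limit theorem \citep[Theorem 35.12]{B95}. Suppose the increments in row $n$ of a martingale difference array are bounded by a constant that tends to zero, and the sum of their conditional variances tends to one in probability. Then the row sums converge in distribution to $\N(0,1)$.

Let $f_{ij}=\E(a_n^\top s_{ij}\mid\F)$, $f_i^a=\E(f_{ij}\mid X_i,A_i)$, and $f_j^p=\E(f_{ij}\mid W_j,B_j)$. These variables have mean zero and are bounded by $C\xi_n$. As in \citet{G20}, write
\[
S_n=\frac{\sqrt n}{N}\sum_if_i^a+\frac{\sqrt n}{M}\sum_jf_j^p+\frac{n^{3/2}}{NM}\sum_{i,j}(Y_{ij}-p_{ij})\kappa_n^\top H_{ij}+\frac{\sqrt n}{NM}\sum_{i,j}(f_{ij}-f_i^a-f_j^p).
\]
The summands of the last term have mean zero given either node, so they are uncorrelated. That term has variance $O(\xi_n^2/n)=o(1)$.

Reveal the row attributes, then the column attributes, then the links, one at a time. The first three sums form a martingale with increments bounded by $C\xi_n/\sqrt n\to0$. The conditional variances add up to
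\[
\frac{a_n^\top\Sigma^aa_n}{1-\phi_n}+\frac{a_n^\top\Sigma^pa_n}{\phi_n}+\frac{\Pn\,np(1-p)(\kappa_n^\top H)^2}{\phi_n(1-\phi_n)}=V_n+O_P(r_n),
\]
by Lemma \ref{lem:var} with $b_T=C\xi_nh_{ij}$. Divide by $V_n^{1/2}$ and apply the theorem.\qed

\section{An Additional Lemma}
\begin{lemma}\label{lem:rho}
Let $\rho=\hat\gamma-\gamma-\dot\gamma^\top\hat t$. There is a random variable $\epsilon_n=O_P(\xi_n/\sqrt n)$ such that $|Q(\rho,\rho)|\le\epsilon_n^2$ and $\|Q(f,\rho)\|+\|Q(\rho,f)\|\le\epsilon_n\|f\|_*$ for every array $f$.
\end{lemma}

The lemma is immediate if $\sup_{t\in\mathcal U}\Pn\|\partial_t^2\gamma(t)\|=O_P(1)$, as holds for every parameter considered by CZ. In that case $\|\rho\|_*\le\sqrt N\,\Pn|\rho|=O_P(n^{-1/2})$, and \eqref{eq:Q} applies.

The argument below is needed only because Assumption \ref{as:2}(i), like its counterpart in CZ, bounds just the average of the Hessians. CZ do not treat this point: they refer to an argument that uses a Lipschitz bound for each dyad. We use the dyadic blocks of the Rademacher--Menshov inequality and the following result of \citet{MS93}. There is a universal constant $C_0$ such that, for i.i.d.\ elements $U_1,\dots,U_m$ of a separable Banach space and constants $|u_i|\le1$,
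\begin{equation}\label{eq:MS}
\mathbb P\Big(\Big\|\sum_iu_iU_i\Big\|>x\Big)\le C_0\,\mathbb P\Big(\Big\|\sum_iU_i\Big\|>x/C_0\Big)\qquad\text{for all }x>0 .
\end{equation}

\begin{proof}
Let $L=\lfloor\log_2M\rfloor+1$. Let $I$ range over the nonempty sets $\{1,\dots,M\}\cap(2^\ell m,2^\ell(m+1)]$ with integers $0\le\ell<L$ and $m\ge0$. Every $j$ lies in at most $L$ of these blocks, and every initial segment is a disjoint union of at most $L$ of them. Put
\[
\rho_{iI}=\sum_{j\in I}\rho_{ij},\qquad\tau_i^2=\sum_I\rho_{iI}^2,\qquad\tau^2=\sum_i\tau_i^2 .
\]
Every initial or final partial sum in row $i$ is at most $2\sqrt L\,\tau_i$ in absolute value. Singletons are blocks, so $2|\sum_{j<l}\rho_{ij}\rho_{il}|=|(\sum_j\rho_{ij})^2-\sum_j\rho_{ij}^2|\le L\tau_i^2$. Both inequalities of the lemma thus hold with $\epsilon_n=C\sqrt L\,n^{-3/2}\tau$. Since $L^{3/2}=O(\xi_n)$, it suffices to show that $\tau=O_P(nL)$.

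Fix $K$, and regard $\rho_{ij}(t)=\gamma_{ij}(t)-\gamma_{ij}-\dot\gamma_{ij}^\top t$ as a continuous function on $\{\|t\|\le K/\sqrt n\}$, with the supremum norm. Taylor's formula for $\Pn\gamma(t)$ and Assumption \ref{as:2}(i) give $\|\sum_{i,j}\rho_{ij}(\cdot)\|_\infty=O_P(n)$.

Take independent uniform signs $u_i$ and $u_I'$, independent of the data, and set $b_j=L^{-1}\sum_{I\ni j}u_I'\in[-1,1]$. Condition on the signs. Apply \eqref{eq:MS} to the rows given the $W_j$, and then to the columns given the $X_i$. This gives $\|\sum_{i,j}u_ib_j\rho_{ij}(\cdot)\|_\infty=O_P(n)$. As $K$ is arbitrary and $\hat t=O_P(n^{-1/2})$,
\[
\Xi:=\sum_{i,I}u_iu_I'\rho_{iI}=L\sum_{i,j}u_ib_j\rho_{ij}(\hat t)=O_P(nL).
\]
Given the data, $\Xi$ has second moment $\tau^2$. Its fourth moment is at most $9\tau^4$, by two applications of $\E(\sum_ic_iu_i)^4\le3(\sum_ic_i^2)^2$. The Paley--Zygmund inequality shows that $|\Xi|\ge\tau/2$ with conditional probability at least $1/16$. Therefore $\mathbb P(\tau>2x)\le16\,\mathbb P(|\Xi|>x)$ for all $x>0$, and $\tau=O_P(nL)$.
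\end{proof}

\end{document}
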